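# A Logarithmic Time Dilation Captures the Macroscopic Features of Any Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

For a high-dimensional mixture of two Gaussians, dilating time lets a generative model recover both the weights of the modes and the law inside each mode. We ask whether this can be done for arbitrary data in $\mathbb R^d$ with second moment $O(d)$. We give a data-independent sampler that needs only $O(\log^2 d)$ denoiser calls. It reproduces the law of every low-rank projection on the scale $\sqrt d$, and hence the weights of all modes that such a projection separates. Its output also has small relative entropy per coordinate. The sampler tolerates a squared denoiser error of order $1/\log^2 d$ per coordinate at its query points, averaged over a logarithmically dilated time. No other distribution of training times tolerates a larger order of error. Finally, dilation alone is not enough. On every grid of at most $d^{1/10}$ steps that visits noise of order one, DDIM and DDPM with the exact denoiser lose an entire mode of some Gaussian mixture.

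## 1 Introduction

A generative model has to get features right at several scales. Aranguri & Insulla (2024) study this for the mixture $p\,\mathcal N(\mu,\sigma^2 I)+(1-p)\,\mathcal N(-\mu,\sigma^2 I)$ with $\|\mu\|^2=d$. The weight $p$ is decided at interpolation times of order $d^{-1/2}$, and the variance $\sigma^2$ at times of order one. They show that dilating the first interval recovers both parameters. They suggest that dilation should also resolve the phase transitions of general data and guide the choice of training times, and they leave the general theory open.

General data present a new obstacle. In the Gaussian mixture, a sample that has chosen its mode keeps it. But a sampler that takes few steps leaves the typical set of the noised data. Outside that set, the denoiser can be governed by exponentially rare parts of the distribution, and these can move the sample to another mode long after the first phase has ended.

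Call $\Pi x/\sqrt d$ a *macroscopic feature* if $\Pi$ is an orthogonal projection of bounded rank. The overlap $\mu\cdot x/d$ is an example. Our contributions are the following.

- We show that, for any data, the denoising error averaged over a logarithmically dilated time controls all macroscopic features (Theorem 1). This distribution of training times is optimal up to constants (Proposition 1).
- We give a sampler that, in $O(\log^2d)$ steps, recovers all macroscopic features and has small relative entropy per coordinate (Theorem 2 and Corollary 1). This is our main result. For mixtures of concentrated modes, it recovers the whole distribution up to distance $o(\sqrt d)$ (Corollary 2).
- We show that DDIM and DDPM need polynomially many steps to do the same, on any fixed grid (Theorem 3).

The results have two limits. Denoiser error is measured at the points the sampler queries, rather than on noised data. We also make no claim about the weights of modes that no macroscopic feature separates, such as two modes with the same mean and different variances.

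## 2 Related Works

**Phase transitions and schedules.** Biroli et al. (2024) locate the speciation time, and Li & Chen (2024) bound critical windows for log-concave mixtures. The closest work is Aranguri & Insulla (2024) and its sequel, Aranguri et al. (2025), which obtains $\Theta_d(1)$ steps for the two-mode Gaussian mixture and the Curie–Weiss model. Both rely on explicit formulas for the denoiser. Logarithmic noise parameterizations are common in practice (Karras et al., 2022).

**Time-step complexity.** Under a second moment bound, $\tilde O(d)$ calls suffice for accuracy in total variation (Benton et al., 2024), and the best known bound is $\tilde O(\sqrt d)$ (Chen et al., 2026). This is optimal when the score is accurate only on noised data (Xun & Price, 2026). We ask for a weaker kind of accuracy, in a different error model, and need exponentially fewer calls. Aghapour et al. (2026) and Wainwright (2026) bound $\mathrm{KL}(\text{data}\,\|\,\text{sampler})$ through the mean squared error curve. For general data and polylogarithmically many steps, their bounds are much larger than one, so they do not determine mode weights.

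**Ingredients of the sampler.** We use the stochastic localization form of diffusion models (Eldan, 2013; Montanari, 2023). Evaluating a vector field at a point extrapolated from its previous value goes back to Popov (1980). Related extrapolations for diffusion models appear in Zhang et al. (2023) and Jiao et al. (2026). Random evaluation times are used by Kandasamy & Nagaraj (2024). Inequality (8) below is the usual ascent inequality of the EM algorithm.

## 3 Background

**Data and denoiser.** Let $x\sim\rho$ on $\mathbb R^d$, with $\mathbb E\|x\|^2\le R^2d$. The interpolant $(1-\tau)\xi+\tau x$, where $\xi\sim\mathcal N(0,I)$, has signal-to-noise ratio $s=(\tau/(1-\tau))^2$. Up to scaling, it has the law of $sx+W_s$, where $W$ is a Brownian motion. Define

$$F(y,s)=\log\int e^{y\cdot x-s\|x\|^2/2}\rho(\mathrm dx),\qquad \pi_{y,s}(\mathrm dx)=e^{y\cdot x-s\|x\|^2/2-F(y,s)}\rho(\mathrm dx).$$

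The denoiser $D(y,s)=\mathbb E[x\mid sx+W_s=y]=\nabla F(y,s)$ is the mean of $\pi_{y,s}$. For $s>0$, the function $F$ is smooth and

$$\partial_sF+\tfrac12\Delta F+\tfrac12\|D\|^2=0.\tag{1}$$

**Generative process.** Fix a final noise level $\delta\in(0,1]$ and let $S=\delta^{-2}$. A *generative process* is

$$\mathrm dY_s=m_s\,\mathrm ds+\mathrm dB_s,\qquad Y_0=0,\qquad \hat X=Y_S/S.\tag{2}$$

Here $B$ is a Brownian motion in some filtration, and $m$ is progressively measurable with $\int_0^S\|m_s\|^2\mathrm ds<\infty$ almost surely. The exact process has $m_s=D(Y_s,s)$ and the law of $(sx+W_s)_s$. Its output has law $\rho_\delta=\rho*\mathcal N(0,\delta^2I)$.

**Time dilation and loss function.** We use the dilated time

$$t=\log(1+sd)\in[0,T],\qquad T=\log(1+Sd),\qquad \mathrm dt=\frac{\mathrm ds}{s+1/d}.$$

The first phase of Aranguri & Insulla, $\tau\le\kappa/\sqrt d$, has length of order one in $t$. So does every later doubling of $s$. The loss of a generative process is its squared error per coordinate, averaged over dilated time:

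$$\mathcal R=\frac1{Td}\int_0^T\mathbb E\|m_s-D(Y_s,s)\|^2\,\mathrm dt.\tag{3}$$

## 4 Learning

We first determine how accurate the drift must be, and at which times.

**Theorem 1 (The dilated loss controls both scales).** *Consider any $\rho$ and any generative process.*

*(a) For each $\kappa\in[1,\sqrt{Sd}]$, there is a coupling of $\hat X$ with $x\sim\rho$ such that, for every orthogonal projection $\Pi$ of rank $r$ and every $\varepsilon>0$,*

$$\mathbb P\big(\|\Pi(\hat X-x)\|>\varepsilon\sqrt d\big)\le\kappa\sqrt{T\mathcal R}+\frac1{\varepsilon^2}\Big(\frac{4\sqrt r}{\kappa}+3T\sqrt{\mathcal R}\Big)^2.$$

*(b) We have $\frac1d\,\mathrm{KL}(\mathrm{Law}(\hat X)\,\|\,\rho_\delta)\le ST\mathcal R$.*

See Appendix A for the proof. Part (a) is informative once $\mathcal R\ll 1/T^2$, although the output may then be nearly singular to $\rho_\delta$. The reason is that changing a macroscopic feature at time $s$ costs relative entropy of order $sd$, while the error accumulated by that time is $o(sd)$.

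Both the weighting in (3) and the threshold $1/T^2$ are sharp. For a probability density $w$ of training times on $[0,S]$, let

$$I(w)=\int_0^S\frac{\mathrm ds}{w(s)(s+1/d)^2}.$$

**Proposition 1 (Optimal training times).** *Suppose $I(w)<\infty$. Let $\rho=\mathcal N(0,\mu\mu^\top)$ with $\|\mu\|^2=d$. There is a denoiser $\hat D$ with*

$$\frac1d\int_0^S\sup_y\|\hat D(y,s)-D(y,s)\|^2\,w(s)\,\mathrm ds=\frac1{I(w)}$$

*such that the process with drift $\hat D$ has $\mathbb P(\mu\cdot\hat X>0)>0.84$. The correct value is $1/2$. Moreover, $I(w)\ge T^2$, with equality when $t$ is uniform. When $\tau$ is uniform, $I(w)\ge\sqrt d/6$.*

The proof is also in Appendix A. Thus uniform training times require error $O(d^{-1/2})$ per coordinate in the worst case, while error $o(1/\log^2 d)$ suffices with dilated times.

## 5 Generation

### 5.1 A sampler for arbitrary data

Let $\hat D$ be a measurable approximation of $D$. Let $K$ be the expected number of calls, and set

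$$\ell(s)=\frac TK\Big(s+\frac1d\Big).$$

The *look-ahead sampler* is the following generative process.

1. Draw call times from a Poisson process of rate $K/T$ in dilated time. Equivalently, their intensity is $\mathrm ds/\ell(s)$.
2. Start from $m=0$, and run (2) with $m$ held fixed between calls.
3. At a call time $s$, replace $m$ by $\hat D\big(Y_s+\ell(s)\,m,\ s+\ell(s)\big)$.

Each step uses one Gaussian vector and one denoiser call. The call is made at the position predicted one mean step ahead. The learning error is

$$\hat{\mathcal R}=\frac1{Td}\int_0^T\mathbb E\big\|(\hat D-D)\big(Y_s+\ell(s)m_s,\ s+\ell(s)\big)\big\|^2\,\mathrm dt.$$

It is zero for the exact denoiser.

**Theorem 2 (The sampler tracks the denoiser).** *For every $\rho$ with $\mathbb E\|x\|^2\le R^2d$, the look-ahead sampler satisfies*

$$\mathcal R\le\hat{\mathcal R}+\frac{R^2}K.$$

See Appendix B for the proof. Combining it with Theorem 1 for $\kappa=\sqrt T$ gives our main result.

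**Corollary 1 (Both scales are captured).** *Let $\rho=\rho_d$ be any sequence of distributions with $\mathbb E\|x\|^2\le R^2d$, and take $\delta^2=1/\log d$. Suppose that $K/\log^2d\to\infty$ and $\hat{\mathcal R}\log^2d\to0$. Then $\hat X$ can be coupled with $x\sim\rho$ so that, for all fixed $r$ and $\varepsilon>0$,*

$$\sup_{\operatorname{rank}\Pi\le r}\mathbb P\big(\|\Pi(\hat X-x)\|>\varepsilon\sqrt d\big)\to0\qquad\text{and}\qquad\frac1d\,\mathrm{KL}(\mathrm{Law}(\hat X)\,\|\,\rho_\delta)\to0.$$

*To make both quantities at most $\varepsilon$ for large $d$, it suffices that $K\ge C\log^2d$ and $\hat{\mathcal R}\le1/(C\log^2d)$, where $C=C(R,\varepsilon)$.*

The first limit gives the correct weight to modes that a macroscopic feature separates with a margin. The second implies that $\hat X$ avoids, with high probability, any given set of $\rho_\delta$-measure $e^{-cd}$. The difficulty is in obtaining both. A sampler can satisfy the first by stopping early, and the second by generating only one mode.

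Together, the two limits often determine the whole distribution. Let $\mathsf W$ denote the 1-Wasserstein distance divided by $\sqrt d$.

**Corollary 2 (Mixtures of concentrated modes).** *In the setting of Corollary 1, let $\rho=\int\rho_\theta\,\nu(\mathrm d\theta)$. Suppose there are a projection $\Pi$ of bounded rank, vectors $a_\theta$, and a fixed concave nondecreasing function $\omega$ with $\omega(0^+)=0$, such that*

1. *$\mathsf W(\pi,\rho_\theta)\le\omega\big(\mathrm{KL}(\pi\|\rho_\theta)/d\big)$ for all laws $\pi$ and all $\theta$;*
2. *$\sup_\theta\mathbb E_{\rho_\theta}\|\Pi x-a_\theta\|=o(\sqrt d)$;*
3. *$\mathsf W(\rho_\theta,\rho_{\theta'})\le\omega\big(\|a_\theta-a_{\theta'}\|/\sqrt d\big)$ for all $\theta,\theta'$.*

*Then $\hat X$ can be coupled with $x\sim\rho$ so that $\|\hat X-x\|/\sqrt d\to0$ in probability.*

See Appendix C for the proof. The hypotheses cover a bounded number of modes with means $\Omega(\sqrt d)$ apart, where each mode is uniformly strongly log-concave or is a product measure on $[-1,1]^d$. They also cover the Curie–Weiss model at every temperature.

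### 5.2 Dilation alone is not enough

Fix a grid $0=\tau_0<\dots<\tau_K=1$, and put $\lambda_k=\tau_k/(1-\tau_k)$ for $k<K$. Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors. With $u_0=\xi_0$ and $D_k=D(\lambda_ku_k,\lambda_k^2)$, the two standard samplers are

$$\begin{aligned}
\text{DDIM:}&\quad u_{k+1}=u_k+(\lambda_{k+1}-\lambda_k)D_k,\\
\text{DDPM:}&\quad \lambda_{k+1}u_{k+1}=\lambda_ku_k+(\lambda_{k+1}^2-\lambda_k^2)D_k+(\lambda_{k+1}^2-\lambda_k^2)^{1/2}\,\xi_{k+1}.
\end{aligned}$$

In both, the last step outputs $\hat X=D_{K-1}$. DDIM (Song et al., 2021) is the Euler scheme for the probability flow ODE, written for $u_k=X_{\tau_k}/(1-\tau_k)$. DDPM is the sampler of Ho et al. (2020) with the smaller of their two variance choices. Any time dilation amounts to a choice of grid.

Call a grid *fine* if $\lambda_k\le1.1\,\lambda_{k-1}$ whenever $\lambda_k\in[d^{-13/40},3]$.

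**Theorem 3 (Standard samplers lose a mode).** *There is an absolute constant $\gamma>0$ such that the following holds for every $p\in(0,1)$ and all large $d$. Take any grid with $K\le d^{1/10}$ and at least one point in $[1/4,3/4]$. There are a vector $\mu$ with $\|\mu\|^2=\gamma d$ and a mixture $\rho$ of at most five possibly degenerate Gaussians such that*

$$\mathbb E\|x\|^2\le2d,\qquad \mu\cdot x=\pm\gamma d\ \text{ almost surely},\qquad \rho(\mu\cdot x>0)=p\big(1-e^{-d^{1/10}}\big).$$

*With the exact denoiser of $\rho$, both DDIM and DDPM satisfy $\mathbb P(\mu\cdot\hat X\le-\gamma d/2)=1-o(1)$, uniformly over grids. A single $\rho$ works for all fine grids.*

See Appendix D for the proof. The condition on $[1/4,3/4]$ only excludes grids that skip the second phase. Without such a point, Lemma 2 shows that both samplers turn $\mathcal N(0,I)$ into a Gaussian of variance at most $0.68$.

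The theorem does not exclude a coarse grid tailored to each $\rho$. We do not know whether the exponent $1/10$, or the step count $\log^2d$ in Corollary 1, is optimal.

## A Proofs of the learning results

Let $P_s$ be the law of $(ux+W_u)_{u\le s}$, and set

$$h(s)=\frac12\int_0^s\mathbb E\|m_u-D(Y_u,u)\|^2\,\mathrm du.$$

We may assume $\mathcal R<\infty$. By (3),

$$h(s)\le\tfrac12(1+sd)\,T\mathcal R.\tag{4}$$

We start with the standard Girsanov bound.

**Lemma 1.** $\mathrm{KL}\big(\mathrm{Law}((Y_u)_{u\le s})\,\|\,P_s\big)\le h(s)$.

*Proof.* The density of $P_s$ with respect to Wiener measure is $e^{F(y_s,s)}$. By backward martingale convergence and Blumenthal's law, it tends to $1$ almost surely as $s\downarrow0$. The law of $Y$ is absolutely continuous with respect to Wiener measure, so $F(Y_s,s)\to0$ as well. Define

$$Z=\exp\Big(F(Y_s,s)-\int_0^sm\cdot\mathrm dB-\frac12\int_0^s\|m\|^2\mathrm du\Big).$$

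By Itô's formula and (1),

$$\log Z=\int_0^s(D-m)\cdot\mathrm dB-\frac12\int_0^s\|D-m\|^2\mathrm du.$$

Hence $\mathbb E\log Z=-h(s)$.

Apply Girsanov's theorem with the drift switched off when $\int\|m\|^2$ reaches $n$, and let $n\to\infty$. This gives $\mathbb E[e^{g(Y)}Z]\le\mathbb E_{P_s}e^g$ for every bounded path functional $g$. By Jensen's inequality, $\mathbb Eg(Y)-\log\mathbb E_{P_s}e^g\le h(s)$. The supremum of the left side over $g$ is the relative entropy. ∎

Write $\|V\|_2=(\mathbb E\|V\|^2)^{1/2}$. Talagrand's (1996) inequality states that $W_2^2(\pi,\mathcal N(0,I_r))\le2\,\mathrm{KL}(\pi\|\mathcal N(0,I_r))$. So every random vector $V$ in $\mathbb R^r$ satisfies

$$\|V\|_2\le\sqrt r+\sqrt{2\,\mathrm{KL}(\mathrm{Law}(V)\,\|\,\mathcal N(0,I_r))}.\tag{5}$$

*Proof of Theorem 1.* Part (b) follows from Lemma 1, (4) and data processing.

For (a), put $s_j=2^{-j}S$ and $z_j=Y_{s_j}/s_j$, so that $z_0=\hat X$. Choose $J\ge0$ with $\kappa^2/d\le s_J<2\kappa^2/d$. Then $J\le T/\log2$.

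**First phase.** By (4), $h(s_J)\le\frac32\kappa^2T\mathcal R$. By Lemma 1 and Pinsker's inequality, we can extend the probability space by a pair $(x,\xi)\sim\rho\otimes\mathcal N(0,I)$ such that

$$z_J=x+\xi/\sqrt{s_J}$$

outside an event of probability at most $\kappa\sqrt{T\mathcal R}$. This coupling does not depend on $\Pi$.

**Later times.** Under $P_{s_j}$ the data cancel from the increment:

$$z_j-z_{j+1}=\frac{W_{s_j}-2W_{s_j/2}}{s_j}\sim\mathcal N(0,I/s_j).$$

For our process, Lemma 1, data processing and (5) therefore give

$$\|\Pi(z_j-z_{j+1})\|_2\le\sqrt{r/s_j}+\sqrt{2h(s_j)/s_j}.$$

For $j<J$ we have $s_j\ge2/d$. So for every $u\ge0$,

$$\sum_{j<J:\ s_j\ge u}\frac1{s_j}\le\frac2{\max(u,2/d)}\le\frac3{u+1/d}.$$

It follows that $\sum_{j<J}2h(s_j)/s_j\le3dT\mathcal R$. Summing the increments and using Cauchy–Schwarz,

$$\big\|\Pi(z_0-z_J+\xi/\sqrt{s_J})\big\|_2\le\sum_{j\le J}\sqrt{r/s_j}+\sqrt{3JdT\mathcal R}\le\sqrt d\Big(\frac{4\sqrt r}\kappa+3T\sqrt{\mathcal R}\Big).$$

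Outside the exceptional event, the vector on the left is $\Pi(\hat X-x)$. Markov's inequality finishes the proof. ∎

*Proof of Proposition 1.* Let $n=\mu/\sqrt d$. The exact denoiser is $D(y,s)=n\,(n\cdot y)/(s+1/d)$. Take

$$\hat D=D+e(s)\,n,\qquad e(s)=\frac{\sqrt d}{I(w)\,w(s)\,(s+1/d)}.$$

Then $\frac1d\int e^2w\,\mathrm ds=1/I(w)$.

The process $q_s=n\cdot Y_s/(s+1/d)$ satisfies

$$\mathrm dq_s=\frac{e(s)\,\mathrm ds+n\cdot\mathrm dB_s}{s+1/d}.$$

So $q_S$ is Gaussian with mean $\sqrt d$ and variance less than $d$, and $\mathbb P(q_S>0)>0.84$.

Cauchy–Schwarz gives $T^2\le I(w)\int w=I(w)$, with equality for $w(s)=1/(T(s+1/d))$. Finally, suppose $\tau$ is uniform on its range, which contains $[0,1/2]$. Then $w(s)\le s^{-1/2}$, so

$$I(w)\ge\frac{d^2}4\int_0^{1/d}\sqrt s\,\mathrm ds=\frac{\sqrt d}6.\qquad∎$$

## B Proof of Theorem 2

Assume $\hat{\mathcal R}<\infty$. We use a soft minimum of the squared distance from $m$ to the posterior:

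$$\Psi(y,m,s,\ell)=-\frac2\ell\log\int e^{-\ell\|x-m\|^2/2}\,\pi_{y,s}(\mathrm dx).$$

It is nonnegative. By Jensen's inequality, it is nonincreasing in $\ell$. Expanding the square gives

$$\Psi=\frac2\ell\big(F(y,s)-F(y+\ell m,s+\ell)\big)+\|m\|^2.\tag{6}$$

Write $D=D(y,s)$, $\tilde\pi=\pi_{y+\ell m,s+\ell}$ and $\tilde D=D(y+\ell m,s+\ell)$. The measure $\tilde\pi$ is proportional to $e^{-\ell\|x-m\|^2/2}\pi_{y,s}$. A call replaces $m$ by $m'=\tilde D+e$, where $e$ is the error of $\hat D$ at the query point. Let $\Psi_s=\Psi(Y_s,m_s,s,\ell(s))$.

**Between calls.** Let $\mathcal L=\partial_s+m\cdot\nabla_y+\frac12\Delta_y$, with $m$ and $\ell$ held fixed. By (1),

$$\mathcal LF(y,s)=\tfrac12\|m\|^2-\tfrac12\|D-m\|^2.$$

The same identity holds for $F(y+\ell m,s+\ell)$, with $\tilde D$ in place of $D$. Since $\ell(s)$ is increasing, (6) shows that the drift of $\Psi_s$ between calls is at most

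$$\frac{\|\tilde D-m\|^2-\|D-m\|^2}{\ell}.\tag{7}$$

**At a call.** By Jensen's inequality under $\tilde\pi$, whose mean is $\tilde D$, the jump of $\Psi_s$ is

$$-\frac2\ell\log\int e^{-\frac\ell2(\|x-m'\|^2-\|x-m\|^2)}\,\tilde\pi(\mathrm dx)\le\|e\|^2-\|\tilde D-m\|^2.\tag{8}$$

Calls occur at rate $1/\ell$. So after compensating the jumps, the terms $\|\tilde D-m\|^2$ in (7) and (8) cancel. For any $s_0>0$, Itô's formula then gives

$$\Psi_s+\int_{s_0}^s\frac{\|D-m\|^2}\ell\,\mathrm du\le\Psi_{s_0}+\int_{s_0}^s\frac{\|e\|^2}\ell\,\mathrm du+M_s,$$

where $M$ is a local martingale on $[s_0,S]$ with $M_{s_0}=0$.

Fix $\eta>0$ and let $A=\{\Psi_{s_0}\le R^2d+\eta\}$. Multiply by $\mathbf 1_A$, stop at a localizing sequence and take expectations. Since $\Psi\ge0$, monotone convergence yields

$$\mathbb E\Big[\mathbf 1_A\int_{s_0}^S\frac{\|D-m\|^2}\ell\,\mathrm du\Big]\le R^2d+\eta+\mathbb E\int_0^S\frac{\|e\|^2}\ell\,\mathrm du.\tag{9}$$

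**The initial time.** Let $s_0\downarrow0$. With probability tending to one there is no call before $s_0$, so $m_{s_0}=0$ and $Y_{s_0}=B_{s_0}$. By dominated convergence,

$$\int\mathbb E\big|e^{x\cdot B_{s_0}-s_0\|x\|^2/2}-1\big|\,\rho(\mathrm dx)\to0.$$

Hence the total variation distance from $\pi_{Y_{s_0},s_0}$ to $\rho$ tends to zero in probability. Therefore

$$\Psi_{s_0}\to-\frac2{\ell(0)}\log\mathbb E\,e^{-\ell(0)\|x\|^2/2}\le R^2d$$

in probability, and $\mathbb P(A)\to1$.

Apply Fatou's lemma in (9), and then let $\eta\downarrow0$. Since $\mathrm ds/\ell=(K/T)\,\mathrm dt$, we obtain $Kd\,\mathcal R\le R^2d+Kd\,\hat{\mathcal R}$. ∎

## C Proof of Corollary 2

Write $U\approx V$ when $\|U-V\|/\sqrt d\to0$ in probability.

Draw $(\hat\theta,\hat x)$ from the conditional law of $(\theta,x)$ given $x+\delta\xi=\hat X$. The relative entropy of $(\hat\theta,\hat x,\hat X)$ with respect to $(\theta,x,x+\delta\xi)$ equals $\mathrm{KL}(\mathrm{Law}(\hat X)\|\rho_\delta)$, which is $o(d)$. Applying (5) to $(\hat X-\hat x)/\delta$ gives $\hat X\approx\hat x$. By the chain rule, hypothesis 1 and the concavity of $\omega$, there is $x'\approx\hat x$ whose conditional law given $\hat\theta$ is $\rho_{\hat\theta}$.

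Now attach the coupling of Corollary 1, and draw $\theta$ given $x$. By hypothesis 2,

$$a_{\hat\theta}\approx\Pi x'\approx\Pi\hat X\approx\Pi x\approx a_\theta.$$

Keep the joint law of $(\hat\theta,\theta)$, but redraw $\theta$ so that it is conditionally independent of $(\hat X,x')$ given $\hat\theta$. Then $x'$ has law $\rho_{\hat\theta}$ given $(\hat\theta,\theta)$. By hypothesis 3, there is $x''\approx x'$ with conditional law $\rho_\theta$. Thus $x''\sim\rho$ and $x''\approx\hat X$. ∎

**The examples.** For a $c$-strongly log-concave mode, hypothesis 1 follows from $W_2^2\le(2/c)\,\mathrm{KL}$ (Otto & Villani, 2000). For a product mode, it follows from Marton's (1986) bound $\sqrt{d\,\mathrm{KL}/2}$ on the Hamming transport cost. Take $a_\theta$ to be the mean of $\rho_\theta$, and $\Pi$ the projection onto the span of the means. Bounded covariances give hypothesis 2. Together with the separation of the means, they also give hypothesis 3.

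The Curie–Weiss model is a mixture of laws of i.i.d. signs with mean $\theta$. For these, $\Pi$ has rank one and $\mathsf W(\rho_\theta,\rho_{\theta'})\le\sqrt{2|\theta-\theta'|}$.

## D Proof of Theorem 3

Both samplers generate slightly too little variance. A rare component with slightly smaller variance can therefore explain their state better than the main component does. We use this twice: first to hand control to a rare component that has very large variance elsewhere, and then to hand it to a component in the other mode.

Throughout, $L=d^{1/10}$.

### D.1 One Gaussian block

Let $E$ be a subspace of dimension $n$. Suppose that, on $E$, we have $D_0=0$ and $\lambda_kD_k=g_ku_k$ for possibly random scalars $g_k\ge0$. Then the $E$-component of $u_k$ is a linear combination of the $E$-components of the $\xi_j$. Let $N_k$ be the sum of the squared coefficients. With $r_k=\lambda_{k+1}/\lambda_k$ and $r_0=\infty$, we have $N_1=1$ and

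$$N_{k+1}=\begin{cases}(1+(r_k-1)g_k)^2N_k&\text{for DDIM},\\ r_k^{-2}(1+(r_k^2-1)g_k)^2N_k+1-r_k^{-2}&\text{for DDPM}.\end{cases}\tag{10}$$

Both recursions are increasing in $g_k$ and $N_k$, and $N_k\ge1$.

The singular values of an $n\times K$ standard Gaussian matrix, $K\le n$, lie within $\sqrt K+a$ of $\sqrt n$ with probability at least $1-2e^{-a^2/2}$ (Davidson & Szarek, 2001). So if $n\gg L$, then with probability $1-o(1)$,

$$Q_k:=\frac{\|u_k|_E\|^2}n=N_k\big(1+O(\sqrt{L/n})\big)\tag{11}$$

for all $k$ and all choices of the scalars.

For a variance $v$, put $b_k=\lambda_k^2v$, $\alpha_k=b_k/(1+b_k)$ and $\Delta_k=\alpha_{k+1}-\alpha_k$. The data $\mathcal N(0,vI_E)$ give $g_k=\alpha_k$.

**Lemma 2.** *If $g_k=\alpha_k$ for all $k$, then $c_k=N_k/(1+b_k)$ satisfies*

$$1-\sum_{j<k}(1-r_j^{-2})\Delta_j\le c_k\le1-\frac12\sum_{j<k}\Delta_j^2.$$

*The output has variance $v\,\alpha_{K-1}c_{K-1}$.*

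*Proof.* For DDIM, (10) gives $c_{k+1}=c_k\big(1-\frac{r_k-1}{r_k+1}\Delta_k\big)$, with $c_0=1$. Since $(1+b)(1+r^2b)\ge(1+r)^2b$, we have

$$\Delta_k\le\frac{r_k-1}{r_k+1}\le1-r_k^{-2}.$$

Both bounds follow, using $\sum_j\Delta_j^2\le1$.

For DDPM, (10) gives

$$\alpha_{k+1}c_{k+1}=\alpha_kc_k+\Delta_k\big(1-(1-r_k^{-2})\alpha_{k+1}\big).$$

Hence $c_k=1-\alpha_k^{-1}\sum_{j<k}(1-r_j^{-2})\alpha_{j+1}\Delta_j$. Now use $\alpha_{j+1}\le\alpha_k\le1$ and $(1-r_j^{-2})\alpha_{j+1}=(1+b_j)\Delta_j\ge\Delta_j$.

The last claim follows from $\hat X=\alpha_{K-1}u_{K-1}/\lambda_{K-1}$. ∎

At a given step, the log-likelihood of variance $v$ on $E$ is, up to a constant,

$$\Lambda(v)=-\frac n2\Big[\log(1+b)+\frac Q{1+b}\Big].$$

**Lemma 3.** *(i) If $0<\zeta<1$, $b\ge1$ and $Q\le(1-\zeta)(1+b)$, then $\Lambda((1-\zeta)v)-\Lambda(v)\ge n\zeta^2/16$.*

*(ii) If $0\le\beta\le1/20$ and $Q\ge(1-\beta)(1+3b/4)$, then $\Lambda(v)-\Lambda(0)\ge-3n\beta^2$.*

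*Proof.* (i) Let $y=1-\zeta\alpha$, so that $Q/(1+b)\le y$. The difference equals

$$\frac n2\Big[-\log y-\frac Q{1+b}\Big(\frac1y-1\Big)\Big]\ge\frac n2\big[-\log y-(1-y)\big]\ge\frac n4(\zeta\alpha)^2.$$

Since $\alpha\ge1/2$, the claim follows.

(ii) We have $\log(1+b)\le b(1-\alpha/2)$ and $Q\alpha\ge b(1-\alpha/4-\beta)$. So the difference equals

$$\frac n2\big[Q\alpha-\log(1+b)\big]\ge\frac n2\,b\Big(\frac\alpha4-\beta\Big).$$

This is negative only if $\alpha<4\beta$, and in that case $b<5\beta$. ∎

### D.2 The data

Let $\mu$, $E_1$ and $E_2$ be mutually orthogonal, with $\dim E_i=n_i$. Each component below is a product of a law on $\{\pm\mu\}$ and centered isotropic Gaussians on $E_1$ and $E_2$.

| Component | Weight | Probability of $+\mu$ | Variance on $E_1$ | Variance on $E_2$ |
|---|---|---|---|---|
| A | $1-2e^{-L}$ | $p$ | $v_1$ | $0$ |
| B | $e^{-L}$ | $p$ | $(1-\zeta)v_1$ | $v_2$ |
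| C | $e^{-L}$ | $0$ | $(1-\zeta)v_1$ | $(1-\zeta)v_2$ |

**If the grid is fine,** take

$$\zeta=\frac1{10L},\qquad n_1=\lfloor L^{7/2}\rfloor,\qquad v_1=\frac d{L^{7/2}},\qquad n_2=\lfloor d/2\rfloor,\qquad v_2=L^2.$$

These parameters do not depend on the grid, and $v_1^{-1/2}=d^{-13/40}$. Let $k_i$ be the first index with $\lambda_k^2v_i\ge1$. The grid has an index $k_*$ with $\lambda_{k_*}\in[1/3,3]$. Hence $k_1\le k_2\le k_*$ and $\lambda_{k_i}^2v_i\le1.21$.

**If the grid is not fine,** choose $k_2$ with $\lambda_{k_2}\in[d^{-13/40},3]$ and $\lambda_{k_2}>1.1\lambda_{k_2-1}$. Delete A and $E_1$, give B the weight $1-e^{-L}$, and take

$$\zeta=10^{-3},\qquad n_2=\lceil\lambda_{k_2}^2d/10\rceil,\qquad v_2=\lambda_{k_2}^{-2}.$$

Write $\bar\lambda=\lambda_{k_2}$. In both cases,

$$\bar\lambda^2d\ge L^{7/2}\qquad\text{and}\qquad n_2\zeta^2/16\ge c\,\bar\lambda^2d$$

for an absolute constant $c\in(0,1)$. Set $\gamma=c/16$. The stated properties of $\rho$ then hold for large $d$.

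On each $E_i$, the scalar $g_k$ is the posterior average of the values $\alpha_k$ of the components. We work on the event that (11) holds in each block.

Since $v_i$ is the largest variance on $E_i$, monotonicity of (10) and Lemma 2 give

$$Q_k\le(1-\zeta)(1+\lambda_k^2v_i)\quad\text{on }E_i,\text{ for all }k\ge k_i.\tag{12}$$

Indeed, for a fine grid, $\sum_{j<k}\Delta_j^2\ge1/(4L)$ by Cauchy–Schwarz, and $\sqrt{L/n_i}=o(1/L)$. Otherwise, $\Delta_{k_2-1}\ge0.047$ and $\sqrt{L/n_2}=o(1)$.

### D.3 Component B takes over from A

This step concerns fine grids only. We show by induction that A has posterior weight at most $e^{-L}$ at every step $k\ge k_1$.

Suppose this holds for $k_1\le j<k$. On $E_2$, use primes for the quantities of Lemma 2 with variance $(1-\zeta)v_2$. For these $j$ we have $g_j\ge(1-e^{-L})\alpha'_j$. Also $N_{k_1}\ge1\ge N'_{k_1}/(1+b'_{k_1})$. So (10) gives

$$N_k\ge(1-e^{-L})^{2L}\,\frac{N'_k}{1+b'_{k_1}}.$$

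To bound $c'_k$ from below, split the sum in Lemma 2 into three ranges.

- Steps before $k_1$ contribute at most $b'_{k_1}$.
- Steps from $k_1$ to $k_*$ have $1-r_j^{-2}\le0.18$, so they contribute at most $0.18\,\alpha'_k$.
- Steps after $k_*$ occur only if $k>k_*$. They contribute at most $1-\alpha'_{k_*}=O(L^{-2})$, which is then less than $0.02\,\alpha'_k$.

Thus $c'_k\ge1-b'_{k_1}-0.2\,\alpha'_k$. Both $b'_{k_1}$ and $\sqrt{L/n_2}$ are $O(L^{-9/2})$. With (11), we obtain on $E_2$

$$Q_k\ge(1-\beta)\big(1+\tfrac34\lambda_k^2v_2\big),\qquad\beta=O(L^{-9/2}).$$

Apply Lemma 3(i) on $E_1$, using (12), and Lemma 3(ii) on $E_2$. Components A and B have the same law along $\mu$. So the posterior log-odds of B against A are at least

$$-L+\frac{n_1\zeta^2}{16}-3n_2\beta^2=\Omega(L^{3/2})-O(L)\ge L.$$

This closes the induction.

### D.4 Component C takes over from B

We show by induction that C has posterior weight at least $3/4$ at every step $k\ge k_2$. This implies $\mu\cdot D_k\le-\|\mu\|^2/2$. At all steps, $\mu\cdot D_k\le\|\mu\|^2$.

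Suppose the claim holds for $k_2\le j<k$. We first bound $\lambda_k\,\mu\cdot u_k$.

For DDIM, the event $\mu\cdot\xi_0\le\bar\lambda\|\mu\|^2$ has probability $1-o(1)$, because $\bar\lambda\|\mu\|\to\infty$. On this event,

$$\lambda_k\,\mu\cdot u_k\le\tfrac12\lambda_k(5\bar\lambda-\lambda_k)\|\mu\|^2\le4\bar\lambda^2\|\mu\|^2.$$

For DDPM, write the accumulated noise as $W_{\lambda_k^2}$ for a Brownian motion $W$. With probability $1-e^{-\bar\lambda^2\|\mu\|^2/2}$, we have $\mu\cdot W_s\le\frac12(\bar\lambda^2+s)\|\mu\|^2$ for all $s$. On this event,

$$\lambda_k\,\mu\cdot u_k\le\mu\cdot W_{\lambda_k^2}+\Big(\bar\lambda^2-\frac{\lambda_k^2-\bar\lambda^2}2\Big)\|\mu\|^2\le2\bar\lambda^2\|\mu\|^2.$$

Along $\mu$, the likelihood ratio of C to B is at least $\min(1,e^{-2\lambda_k\mu\cdot u_k})$. On $E_1$ the two components agree. On $E_2$, (12) and Lemma 3(i) apply. So the posterior log-odds of C against B are at least

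$$-L+c\,\bar\lambda^2d-8\gamma\bar\lambda^2d\ge-L+\tfrac c2L^{7/2},$$

which tends to infinity. By Section D.3, A is absent or has weight at most $e^{-L}$. This closes the induction.

Taking $k=K-1$ gives $\mu\cdot\hat X\le-\gamma d/2$ with probability $1-o(1)$. ∎
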